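# PLACING STATIONARY MONITORS WITH AN ITERATION BOUND INDEPENDENT OF THE ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the placement of $m$ monitors in a rectangle so as to minimize the evasion probability of an adversary who crosses a grid with $n_c$ columns and $n_r$ rows. Romich, Lan, and Smith solve this problem by refining a mixed-integer linear relaxation. They bound the number of iterations needed for a gap of $\epsilon$ by $m^2n_r^2(n_c-1)^2(1-\delta)/(\epsilon\delta)$, where $\delta$ is the least probability of evading a monitor on an arc. We give a new refinement rule for the same relaxation that needs at most
$$\min\left\{\left\lceil 4\sqrt{(1-\delta)/\epsilon}\,\right\rceil,\ (mn_cn_r)^{O(m^2\log n_c)}\right\}$$
iterations on every instance. An iteration solves two integer programs, some linear programs, and at most one convex program (approximately). It adds at most two breakpoints per monitor-arc pair. The second bound does not depend on the accuracy or on the numerical data. With exact convex solves and a third integer program per iteration, it also holds for $\epsilon=0$. We further show that the original algorithm can take $\Omega(1/\epsilon)$ iterations under unfavorable tie-breaking, and that the order $\epsilon^{-1/2}$ is the best size-independent bound for methods that add a bounded number of breakpoints per pair and iteration to this relaxation. All bounds count iterations in real arithmetic, with integer programs solved exactly.

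**Keywords:** shortest path network interdiction, reverse convex programming, piecewise-linear relaxation, finite termination

## 1. Introduction

A defender who installs fixed sensors around a port must expect an intruder to learn their positions and take the safest route past them. When the sensors may be placed anywhere in a region, the defender faces a continuous, nonconvex version of shortest path interdiction [10]. We examine how many integer programs are needed to find a placement and certify its quality.

Romich, Lan, and Smith [12] formulate this problem and solve it by a method called ExactAlg. They replace the logarithm of each evasion probability by a piecewise-linear interpolant, solve the resulting mixed-integer linear program (MILP), and insert breakpoints at its solution. Their main convergence result [12, Theorem 3.4] is that the gap falls below $\epsilon$ within
$$\frac{m^2n_r^2(n_c-1)^2(1-\delta)}{\epsilon\,\delta} \tag{1.1}$$
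iterations. We know of no later improvement of this bound.

Adaptive refinement is also used for general nonlinear programs, where it terminates for each positive tolerance [4]. Exact finite termination is known for separable concave objectives under linear constraints [2, 14], where an optimum lies at a vertex of a fixed polyhedron. Our objective is piecewise a *maximum* of concave functions, so its minimizers need not lie at such vertices. For a priori interpolation, Rote [13] analyzes the classical order $\epsilon^{-1/2}$ for one convex function, and Magnanti and Stratila [11] give relative-error guarantees for separable concave sums.

Our main tool comes from reverse convex programming. Ueing [15] observed that a solution of such a program can be recovered from a convex program in which the objective and the active constraints are reversed. Hillestad and Jacobsen [9] studied the associated basic solutions, and Bunin [3] enumerates active sets under differentiability and regularity assumptions. We use reversal to choose breakpoints. We also generate paths in the manner of Israeli and Wood [10]. To count these paths, we adapt the halving argument for parametric shortest paths, due to Gusfield [8] for one parameter and to Chillara, Gajjar, and Raja [5] for linear weights in several parameters.

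We make three contributions. First, we prove that breakpoints taken from reversed programs close the gap within a number of iterations bounded in terms of $m$, $n_c$, and $n_r$ alone. This bound is quasi-polynomial in the grid size for fixed $m$, and it needs no uniqueness or regularity assumption. Second, the same algorithm never takes more than $\lceil 4/\sqrt\epsilon\rceil$ iterations, whatever the size of the instance or the value of $\delta$. Third, we give two lower bounds. They show that no analysis of ExactAlg with arbitrary tie-breaking can improve the order $1/\epsilon$ in (1.1), and that our size-independent order is optimal among methods that add boundedly many breakpoints per pair and iteration.

Section 2 describes the model and its relaxation. We present the algorithm and prove the main theorem in § 3, derive the lower bounds in § 4, and conclude in § 5.

## 2. Continuous-Space Formulation

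We recall the model of [12] in § 2.1 and its relaxation in § 2.2.

### 2.1. Preliminaries

The rectangle $[0,L]\times[0,H]$ is spanned by an evenly spaced grid with $n_c\ge2$ columns and $n_r\ge2$ rows. Arc $a=ijk$ joins node $(i,j)$ to node $(i+1,k)$. It has midpoint $c_a$ and arc factor $v_a\in(0,1]$. A *path* runs from the first column to the last.

The monitors are indexed by $S$, with $|S|=m$, and a placement is a point $x=(x_s)_{s\in S}$ of $X=([0,L]\times[0,H])^m$. There are $N=mn_r^2(n_c-1)$ monitor-arc pairs. Given $R>0$ and $\delta\in(0,1)$, the probability of evading monitor $s$ on arc $a$ is
$$p_{sa}(x)=\min\left\{\delta+(1-\delta)\frac{\|x_s-c_a\|_1}{R},\ 1\right\}.$$
The logarithm of the evasion probability of path $P$ is
$$g_P(x)=\sum_{a\in P}\Big(\ln v_a+\sum_{s\in S}\ln p_{sa}(x)\Big), \tag{2.1}$$
and the defender seeks
$$G^*=\min_{x\in X}G(x),\qquad G(x)=\max_P g_P(x). \tag{2.2}$$
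A path attaining $G(x)$ is a *best response* to $x$. (The logarithmic formulations in [12] count $\ln v_a$ once per monitor. Replacing $v_a$ by $v_a^m$ covers that convention.)

Partition $[0,L]$ into its two endpoints, the $n_c-1$ abscissas of arc midpoints, and the open intervals between these points. Likewise, partition $[0,H]$ into the $2n_r-1$ heights of arc midpoints and the open intervals between them. A *cell* is a product of $2m$ such pieces, one for each coordinate of $x$. The cells are relatively open boxes that partition $X$, and their number is
$$\big((2n_c+1)(4n_r-3)\big)^m\le(10n_cn_r)^m. \tag{2.3}$$
On the closure $\bar\Phi$ of a cell $\Phi$, each distance $\|x_s-c_a\|_1$ is affine. Hence $p_{sa}$, $\ln p_{sa}$, and $g_P$ are concave on $\bar\Phi$.

### 2.2. Lower-Bound Formulation

For each pair, let $B_{sa}\subset[\delta,1]$ be a finite set of *breakpoints* that contains $\delta$ and $1$. Let $\ell_{sa}$ be the piecewise-linear interpolant of $\ln$ at these points. It is concave, increasing, and at most $\ln$.

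Define $\hat g_P$ by replacing $\ln p_{sa}(x)$ with $\ell_{sa}(p_{sa}(x))$ in (2.1). Then $\hat g_P$ is continuous on $X$ and concave on the closure of each cell, and
$$\mathrm{LB}:=\min_{x\in X}\max_P\hat g_P(x)\le G^*. \tag{2.4}$$

As a function of distance, $\ell_{sa}(p_{sa}(x))$ is the minimum of $|B_{sa}|$ nondecreasing affine functions $\tau_{sab}$, namely the chords and the zero function. For a sufficiently large constant $M$, problem (2.4) is therefore the MILP
$$
\begin{aligned}
\min\quad&u_0\\
\text{s.t.}\quad&u_0\ge u_{1j},\quad u_{n_cj}=0&&\forall j,\\
&u_{ij}\ge u_{i+1,k}+\ln v_a+\textstyle\sum_s\rho_{sa}&&\forall a=ijk,\\
&\rho_{sa}\ge\tau_{sab}(\|x_s-c_a\|_1)-M(1-w_{sab})&&\forall s,a,b,\\
&\textstyle\sum_b w_{sab}=1&&\forall s,a,\\
&x\in X,\quad w\text{ binary}.
\end{aligned}\tag{2.5}
$$
Each constraint containing a norm stands for four linear inequalities. This is equivalent to formulation (2.23) of [12] without its symmetry-breaking constraints.

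## 3. Finite Continuous-Space Algorithm

We state the algorithm in § 3.1 and bound its number of iterations in § 3.2.

### 3.1. Overall Approach

The algorithm finds a few paths that prevent the relaxation from decreasing at its solution. It then *maximizes* the *smallest* true value of these paths and places breakpoints at the maximizer. We will show that no set of paths is treated twice in the same cell.

This argument needs the maximizer to determine all the probabilities $p_{sa}$, including those on other paths. We therefore use the secondary objectives
$$r(x)=\sum_{s,a}\ln p_{sa}(x),\qquad \hat r(x)=\sum_{s,a}\ell_{sa}(p_{sa}(x)),$$
which satisfy $-N\ln(1/\delta)\le\hat r\le r\le0$. Given a tolerance $\epsilon\in[0,1]$, set
$$\eta=\frac{\epsilon\delta}{2N},\qquad \xi=\frac{\epsilon^3\delta^3}{64N^2}.$$

If $\epsilon>0$, let $\alpha\oplus\beta=\alpha+\eta\beta$. If $\epsilon=0$, let $\alpha\oplus\beta$ be the pair $(\alpha,\beta)$, order pairs lexicographically, and read $\xi$ as the zero pair. In both cases, $\oplus$ is a linear map into a totally ordered vector space, and it is strictly increasing in each argument. Define
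$$h_P=g_P\oplus r,\qquad \hat h_P=\hat g_P\oplus\hat r.$$
Then $\hat h_P\le h_P$, and both functions are concave with respect to this order on the closure of each cell.

The algorithm maintains a nonempty pool $\Pi$ of paths and solves
$$\theta=\min_{x\in X}\max_{P\in\Pi}\hat h_P(x). \tag{3.1}$$
To formulate (3.1), replace the first two lines of constraints in (2.5) by $u_0\ge\sum_{a\in P}(\ln v_a+\sum_s\rho_{sa})$ for $P\in\Pi$, and minimize $u_0\oplus\sum_{s,a}\rho_{sa}$. This takes one MILP if $\epsilon>0$ and two successive MILPs if $\epsilon=0$.

Let $\hat x$ solve (3.1), and let $\Phi$ be its cell. A *basis* at $\hat x$ is a nonempty set $\sigma\subseteq\Pi$ of at most $2m+1$ paths such that
$$\hat h_P(\hat x)=\theta\quad\forall P\in\sigma,\qquad \min_{P\in\sigma}\hat h_P(z)\le\theta\quad\forall z\in\bar\Phi. \tag{3.2}$$

**Lemma 3.1.** *Every optimal solution $\hat x$ of (3.1) has a basis.*

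*Proof.* Let $\Sigma=\{P\in\Pi:\hat h_P(\hat x)=\theta\}$. For $P\in\Sigma$, the set $C_P=\{z\in\bar\Phi:\hat h_P(z)>\theta\}$ is convex. Suppose that these sets have a common point $z$.

Because $\Phi$ is relatively open, $x_\mu=\hat x+\mu(\hat x-z)$ lies in $\Phi$ for small $\mu>0$. Since $\hat x=(x_\mu+\mu z)/(1+\mu)$, concavity gives
$$\hat h_P(x_\mu)\le(1+\mu)\theta-\mu\hat h_P(z)<\theta\qquad\forall P\in\Sigma.$$
Now fix $Q\in\Sigma$. Each $P\in\Pi\setminus\Sigma$ has $\hat g_P(\hat x)<\hat g_Q(\hat x)$, because all paths share the term $\hat r$. By continuity, this inequality persists at $x_\mu$ for small $\mu$, so $\hat h_P(x_\mu)<\hat h_Q(x_\mu)<\theta$. This contradicts the optimality of $\hat x$.

The sets $C_P$ thus have empty intersection. By Helly's theorem [6], a finite family of convex sets in $\mathbb R^{2m}$ with empty intersection has a subfamily of at most $2m+1$ sets with empty intersection. The paths indexing such a subfamily form a basis. ∎

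Given a cell $\Phi$ and a basis $\sigma$, the *reversed program* is
$$\theta^*(\Phi,\sigma)=\max_{y\in\bar\Phi}\ \min_{P\in\sigma}h_P(y). \tag{3.3}$$
It is a convex program in at most $2m$ variables (two successive ones if $\epsilon=0$), and it does not depend on the breakpoints. Our algorithm, called RevAlg, is as follows.

**RevAlg**

0. Choose $\epsilon\in[0,1]$ and any $\bar x\in X$. Set $\mathrm{UB}=G(\bar x)$, and let $\Pi$ consist of one best response to $\bar x$. Set every $B_{sa}=\{\delta,1\}$, and set $\Theta=\{0,\arccos\sqrt\delta\}$.
1. Solve (2.5), obtaining LB and a placement $x'$.
2. Solve (3.1), obtaining $\theta$ and a placement $\hat x$.
3. Replace $\bar x$ by a minimizer of $G$ over $\{\bar x,x',\hat x\}$. Set $\mathrm{UB}=G(\bar x)$ and $\mathrm{GAP}=e^{\mathrm{UB}}-e^{\mathrm{LB}}$. If $\mathrm{GAP}<\epsilon$ or $\mathrm{GAP}=0$, terminate with $\bar x$.
4. If $\Pi$ contains no best response to $\hat x$, add one to $\Pi$ and go to Step 6.
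5. Let $\Phi$ be the cell of $\hat x$, and find a basis $\sigma$ at $\hat x$. Compute $y\in\bar\Phi$ with $\min_{P\in\sigma}h_P(y)\ge\theta^*(\Phi,\sigma)-\xi$. Add $p_{sa}(y)$ to $B_{sa}$ for every pair.
6. Add to $\Theta$ the midpoint $\phi$ of a longest interval between consecutive points of $\Theta$. Add $\cos^2\phi$ to every $B_{sa}$, and return to Step 1.

A best response is found by a longest path computation in an acyclic network. To find a basis, start with $\Sigma$ and try to delete each path in turn, keeping a deletion whenever (3.2) still holds. Each test is one linear program (two if $\epsilon=0$). The final set is inclusion-minimal, so it has at most $2m+1$ paths by Helly's theorem.

For $\epsilon>0$, the objective of (3.3) varies by at most $2N\ln(1/\delta)$ over the box $\bar\Phi$. The ellipsoid method [1] therefore finds $y$ with $O(m^2\ln(N/(\epsilon\delta)))$ function and supergradient evaluations.

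### 3.2. Convergence Analysis

The main theorem rests on three further lemmas. The first removes the dependence on $\epsilon$.

**Lemma 3.2.** *RevAlg never executes Step 5 twice with the same cell and basis.*

*Proof.* Suppose that an iteration reaches Step 5 with $(\Phi,\sigma)$, and that an earlier iteration computed $y$ for the same $(\Phi,\sigma)$. We show that the later iteration would have terminated in Step 3. All interpolants below are those used in Steps 1 and 2 of the later iteration.

Write $f=\min_{P\in\sigma}h_P$ and $\theta^*=\theta^*(\Phi,\sigma)$. Every $p_{sa}(y)$ is a breakpoint, so $\hat h_P(y)=h_P(y)$ for all $P$. Using (3.2) and $\hat h_P\le h_P$, we obtain
$$\theta^*-\xi\le f(y)\le\theta\le f(\hat x). \tag{3.4}$$

Let $z=(\hat x+y)/2$ and $D=\sum_{s,a}(p_{sa}(\hat x)-p_{sa}(y))^2$. The second derivative of $\ln$ is at most $-1$ on $(0,1]$, so
$$\ln\frac{p+q}{2}\ge\frac{\ln p+\ln q}{2}+\frac{(p-q)^2}{8}\qquad\forall p,q\in(0,1].$$
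Since each $p_{sa}$ is concave on $\bar\Phi$, it follows that $r(z)\ge(r(\hat x)+r(y))/2+D/8$. Concavity of each $g_P$ and (3.4) now give
$$\theta^*\ge f(z)\ge\theta^*-\xi+\big(0\oplus (D/8)\big).$$
Thus $D\le8\xi/\eta$ if $\epsilon>0$, and $D=0$ if $\epsilon=0$. In either case $D\le\epsilon^2\delta^2/(4N)$, and
$$\sum_{s,a}|p_{sa}(\hat x)-p_{sa}(y)|\le\sqrt{ND}\le\epsilon\delta/2. \tag{3.5}$$

Both $\ln$ and $\ell_{sa}$ have slopes in $[1,1/\delta]$ on $[\delta,1]$. Their difference is therefore $(1/\delta)$-Lipschitz, and it vanishes at $p_{sa}(y)$. Because Step 5 was reached, some $Q\in\Pi$ is a best response to $\hat x$. By (3.5),
$$\mathrm{UB}\le G(\hat x)=g_Q(\hat x)\le\hat g_Q(\hat x)+\epsilon/2. \tag{3.6}$$
On the other hand,
$$\hat g_Q(\hat x)\oplus\hat r(\hat x)\le\theta\le\max_{P\in\Pi}\hat h_P(x')\le\mathrm{LB}\oplus0. \tag{3.7}$$

If $\epsilon=0$, then (3.6) and (3.7) yield $\mathrm{UB}\le\mathrm{LB}$, so $\mathrm{GAP}=0$. If $\epsilon>0$, then (3.7) and $\delta\ln(1/\delta)<1$ yield
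$$\hat g_Q(\hat x)\le\mathrm{LB}+\eta N\ln(1/\delta)<\mathrm{LB}+\epsilon/2.$$
Since $\mathrm{LB}\le\mathrm{UB}\le0$, we get $\mathrm{GAP}\le\mathrm{UB}-\mathrm{LB}<\epsilon$. In both cases the algorithm terminates in Step 3, a contradiction. ∎

Next we bound the size of the pool. Define
$$K=\min\left\{n_r^{n_c},\ \big(11mn_c^2n_r^4\big)^{2m(\lceil\log_2(n_c-1)\rceil+2)}\right\}. \tag{3.8}$$

**Lemma 3.3.** *Throughout RevAlg, $|\Pi|\le K$.*

*Proof.* There are $n_r^{n_c}$ paths in all. For the second bound, we partition $X$ into classes on each of which the set of all best responses is constant. Each class contributes at most one path to $\Pi$ in Steps 0 and 4, so it suffices to count the classes.

We use Warren's theorem [16] in the form given in [7, Corollary 2.1]: if $q\ge d$, then $q$ real polynomials of degree at most $\Delta$ in $d$ variables realize at most $(8e\Delta q/d)^d$ sign vectors in $\{-,0,+\}^q$. Take $d=2m$, $\Delta=mn_c$, and $q=mn_cn_r^4$. Splitting a set by the signs of at most $q$ such polynomials then produces at most $Z=(11mn_c^2n_r^4)^{2m}$ parts.

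First split $X$ by the signs of the affine functions
$$x_{s,1}-c_{a,1},\qquad x_{s,2}-c_{a,2},\qquad \pm(x_{s,1}-c_{a,1})\pm(x_{s,2}-c_{a,2})-R.$$
The number of distinct functions here is at most
$$m\big[(n_c-1)+(2n_r-1)+4(n_c-1)(2n_r-1)\big]\le8mn_cn_r\le q.$$
On each resulting class, every $p_{sa}$ agrees with an affine function. The evasion probability of each subpath thus agrees with a polynomial of degree at most $\Delta$.

Arrange the $n_c-1$ moves, in order, as the leaves of a binary tree of height $\lambda=\lceil\log_2(n_c-1)\rceil$. Each tree node represents a block of consecutive moves. In rounds $t=1,\dots,\lambda$, we refine the classes so that the following holds after round $t$. For every block of height at most $t$ and every choice of its two end nodes in the grid, the set of optimal subpaths between these nodes is constant on each class. This is trivially true for $t=0$.

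In round $t$, fix a class, a block of height $t$, and its two end nodes. The two child blocks meet in a column with $n_r$ nodes. For each of these nodes, the best probability of a subpath through it is a fixed polynomial of degree at most $\Delta$ on the class, by induction. Split the class by the signs of the pairwise differences of these polynomials, simultaneously for all blocks of height $t$ and all end nodes. This involves at most $n_cn_r^4\le q$ polynomials.

On each new class, the set of best middle nodes is constant. The optimal subpaths are exactly the concatenations of optimal halves through those nodes, which completes the induction.

Finally, split each class by the pairwise differences of the $n_r^2$ optimal values of the root block. The set of best responses is now constant on each class, and there are at most $Z^{\lambda+2}$ classes. ∎

The last lemma explains Step 6. With breakpoints spaced by angle, the interpolation error does not accumulate along a path.

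**Lemma 3.4.** *Let $0<\omega<\pi/2$. Suppose that any two consecutive breakpoints $\alpha<\beta$ of any pair satisfy $\arccos\sqrt\alpha-\arccos\sqrt\beta\le\omega$. Then, for every path $P$ and every $x\in X$,*
$$e^{g_P(x)}-e^{\hat g_P(x)}<\tan^2\omega.$$

*Proof.* Consider a probability $p=\mu\alpha+(1-\mu)\beta$, where $\alpha<\beta$ are consecutive breakpoints and $\mu\in[0,1]$. Its estimate is $\hat p=e^{\ell_{sa}(p)}=\alpha^\mu\beta^{1-\mu}$. Put $p'=(1-\mu)\alpha+\mu\beta$. The weighted geometric mean is at least the weighted harmonic mean, so $\hat p\ge\alpha\beta/p'$ and
$$p-\hat p\le\frac{\mu(1-\mu)(\beta-\alpha)^2}{p'}. \tag{3.9}$$

Let $\gamma=\sqrt{\alpha(1-\alpha)}+\sqrt{\beta(1-\beta)}$. Since $1-p=\mu(1-\alpha)+(1-\mu)(1-\beta)$, the Cauchy–Schwarz inequality gives
$$p'(1-p)\ge\mu(1-\mu)\gamma^2. \tag{3.10}$$
Write $\beta=\cos^2\phi_1$ and $\alpha=\cos^2\phi_2$, with $0\le\phi_1<\phi_2<\pi/2$. Then
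$$\beta-\alpha=\sin(\phi_1+\phi_2)\sin(\phi_2-\phi_1),\qquad \gamma=\sin(\phi_1+\phi_2)\cos(\phi_2-\phi_1).$$
Hence $\beta-\alpha\le\gamma\tan\omega$. Combining this with (3.9) and (3.10) yields $p-\hat p\le(1-p)\tan^2\omega$.

Now list the probabilities of the monitor-arc pairs of $P$ as $p_1,\dots,p_n$. Telescoping twice, we have
$$
\begin{aligned}
\prod_lp_l-\prod_l\hat p_l&=\sum_l(p_l-\hat p_l)\prod_{i<l}p_i\prod_{i>l}\hat p_i\\
&\le\tan^2\omega\sum_l(1-p_l)\prod_{i<l}p_i=\tan^2\omega\Big(1-\prod_lp_l\Big)<\tan^2\omega.
\end{aligned}
$$
Multiplication by $\prod_{a\in P}v_a\le1$ completes the proof. ∎

**Theorem 3.5.** *With $K$ as in (3.8), let*
$$T=K+(10n_cn_r)^mK^{2m+1}\le(mn_cn_r)^{O(m^2\log n_c)}.$$
*The following statements hold for every instance and every way of breaking ties in RevAlg.*

*(a) If $0<\epsilon\le1$, then RevAlg terminates with $\mathrm{GAP}<\epsilon$ after at most*
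$$\min\left\{\left\lceil4\sqrt{(1-\delta)/\epsilon}\,\right\rceil,\ T\right\}$$
*iterations, each of which solves two MILPs.*

*(b) If $\epsilon=0$, so that (3.3) is solved exactly, then RevAlg terminates with $\mathrm{LB}=\mathrm{UB}=G^*$ after at most $T$ iterations, each of which solves three MILPs.*

*The MILPs of iteration $t$ have at most $2tN$ binary variables.*

*Proof.* Every iteration that does not terminate either enlarges $\Pi$ or executes Step 5. By Lemma 3.3, at most $K-1$ iterations are of the first kind. The pool only grows, so all bases are drawn from one set of at most $K$ paths. There are thus at most $K^{2m+1}$ bases. By Lemma 3.2 and (2.3), at most $(10n_cn_r)^mK^{2m+1}$ iterations are of the second kind. Adding the final iteration gives the bound $T$ in both (a) and (b).

For the other bound in (a), let
$$\phi_0=\arccos\sqrt\delta=\arcsin\sqrt{1-\delta}\le\frac\pi2\sqrt{1-\delta}.$$
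At the start of iteration $t$, the set $\Theta$ divides $[0,\phi_0]$ into $t$ intervals whose lengths differ by a factor of at most two. If $t\ge4\sqrt{(1-\delta)/\epsilon}$, then each length is at most
$$\frac{2\phi_0}{t}\le\frac\pi4\sqrt\epsilon\le\arctan\sqrt\epsilon.$$
Every $B_{sa}$ contains $\{\cos^2\phi:\phi\in\Theta\}$, so Lemma 3.4 applies with $\omega=\arctan\sqrt\epsilon$. Let $Q$ be a best response to $x'$. Then $\mathrm{UB}\le g_Q(x')$ and $\mathrm{LB}\ge\hat g_Q(x')$, whence $\mathrm{GAP}<\epsilon$.

Finally, each $B_{sa}$ starts with two elements and gains at most two per iteration. Each pair has $|B_{sa}|$ binary variables. ∎

In particular, every instance has sets of at most $2T$ breakpoints per pair for which (2.5) has exactly the optimal value $G^*$.

An iteration of RevAlg refines all pairs, whereas ExactAlg refines only those on one path. It is therefore useful to compare total sizes as well. RevAlg adds fewer than $8N\sqrt{(1-\delta)/\epsilon}$ breakpoints in all, while the count underlying (1.1) is $Nm(n_c-1)(1-\delta)/(\epsilon\delta)$.

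As an example, take $m=4$, $n_r=10$, $n_c=20$, $\delta=0.75$, and $\epsilon=0.01$, as in [12, Table 6.2]. The bound (1.1) exceeds $1.9\times10^7$ iterations, and Theorem 3.5 gives 20.

## 4. Lower Bounds

We examine ExactAlg in § 4.1 and arbitrary breakpoint rules in § 4.2. Both constructions use the following estimate. If $\delta\le\alpha<p<\beta\le1$ and $B_{sa}$ has no point in $(\alpha,\beta)$, then
$$\ln p-\ell_{sa}(p)\ge\frac{(p-\alpha)(\beta-p)}{2\beta^2}. \tag{4.1}$$
Indeed, on $[\alpha,\beta]$ the function $\ell_{sa}$ is affine and lies below the chord of $\ln$, while the second derivative of $\ln$ is at most $-1/\beta^2$.

### 4.1. Refinement at the Relaxed Solution

We consider ExactAlg as analyzed in [12, Theorem 3.4], that is, without the optional improvement step. It starts with $\mathrm{UB}=0$. In each iteration it solves (2.5), updates UB by evaluating $G$ at the solution $x$, and stops if $\mathrm{GAP}<\epsilon$. Otherwise it adds $p_{sa}(x)$ to $B_{sa}$ for certain pairs.

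**Theorem 4.1.** *There is a fixed instance with $m=1$, $n_c=3$, and $n_r=2$ that has the following property. For every $\epsilon\in(0,1/256]$, ExactAlg started from $B_{sa}=\{\delta,1\}$ takes more than $1/(256\epsilon)$ iterations for some choice of optimal MILP solutions.*

*Proof.* Take $L=2$, $H=6$, $R=3$, and $\delta=1/4$. The evasion probability at distance $d$ is then $\min\{(1+d)/4,1\}$. Give the two bottom arcs factor $1$, the two top arcs factor $1/2$, and the diagonal arcs factor $1/4$. Every path other than the bottom path $P_0$ has evasion probability at most $1/4$.

Any placement is at distance at least $3$ from both bottom midpoints or from both top midpoints. Since $\ell_{sa}(1)=0$, we always have $\mathrm{LB}\ge\ln(1/4)$. Consequently, any $x$ with $\hat g_{P_0}(x)\le\ln(1/4)$ is optimal in (2.5), with value $\ln(1/4)$.

Let $\alpha_t=1/2+32t\epsilon$ for $t\ge0$. For $1\le t\le1/(256\epsilon)$, we have $\alpha_t\in(1/2,5/8]$. Define
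$$\beta_t=\frac{1/4+\epsilon}{\alpha_t}\in[2/5,1/2],\qquad x^t=\big(1+2(\alpha_t-\beta_t),\ 2(\alpha_t+\beta_t)-3/2\big).$$
The point $x^t$ lies in $[1,3/2]\times[0,1]$. Its distances from the bottom midpoints $(1/2,0)$ and $(3/2,0)$ are $4\alpha_t-1$ and $4\beta_t-1$. The two bottom arcs therefore have evasion probabilities $\alpha_t$ and $\beta_t$, and $e^{G(x^t)}=1/4+\epsilon$.

Suppose that the earlier iterations returned $x^1,\dots,x^{t-1}$. Then the first bottom arc has no breakpoint in $(\alpha_{t-1},1)$. By (4.1), its interpolation error at $\alpha_t$ is at least $32\epsilon\cdot(3/8)/2=6\epsilon$. Hence
$$\hat g_{P_0}(x^t)\le\ln(1/4)+\ln(1+4\epsilon)-6\epsilon<\ln(1/4).$$
Iteration $t$ may thus return $x^t$. It then has $\mathrm{GAP}=\epsilon$ and does not terminate. The claim follows by induction. ∎

On this same instance, the number of iterations of RevAlg is bounded by a constant.

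### 4.2. Arbitrary Breakpoint Rules

**Theorem 4.2.** *For every integer $b\ge1$, there is an instance with $m=1$, $n_c=3$, $n_r=22b+1$, and $\delta=1/25$ such that*
$$e^{G^*}-e^{\mathrm{LB}}>(200b)^{-2}$$
*whenever every $B_{sa}$ has at most $b+1$ elements.*

*Proof.* Take $L=2$, $H=22$, and $R=24$. The evasion probability at distance $d$ is $(1+d)/25$ throughout the rectangle. The arcs leaving node $(2,1)$ have midpoints $(3/2,z)$, where $z$ ranges over the multiples of $1/(2b)$ in $[0,11]$. Assign arc factors as follows.

- Arc $111$, whose midpoint is $(1/2,0)$, has factor $1$.
- The arc leaving $(2,1)$ with midpoint height $z$ has factor $64/(z+3)^2$ if $z\in[5,11]$, and factor $8/21$ if $z=0$.
- The two arcs along the top row have factor $1/5$.
- All other arcs have factor $1/100$.

Write $U=1+\|x-(1/2,0)\|_1$ and $V_z=1+\|x-(3/2,z)\|_1$. Let $W$ be the product of $1+\|x-c_a\|_1$ over the two top arcs. Call the evasion probability of a path, divided by $16/625$, its *score*. The paths with $z\in[5,11]$ that begin with arc $111$, the bottom path, and the top path have respective scores
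$$\frac{4UV_z}{(z+3)^2},\qquad \frac{UV_0}{42},\qquad \frac{W}{400}. \tag{4.2}$$
Every other path contains an arc with factor $1/100$, and so has score below $0.4$.

We first bound $G^*$ from below. If $U\le4$, then the monitor has height at most $3$, so $W\ge400$. If $U\ge7$, then $V_0\ge U-1$, so $UV_0\ge42$. If $4\le U\le7$, choose an available $z\in[5,11]$ with $|z+3-2U|\le1/(4b)$. The triangle inequality gives $U+V_z\ge z+3$, and hence
$$\frac{4UV_z}{(z+3)^2}\ge1-\left(\frac{z+3-2U}{z+3}\right)^2\ge1-\frac1{1024b^2}.$$
Every placement therefore leaves a path with score at least $1-1/(1024b^2)$.

To bound LB from above, consider the placements $x=(3/2,U-2)$ with $6\le U\le7$. For these, $V_z=z+3-U$ when $z\ge5$, $V_0=U-1$, and $W\le380$. The first two scores in (4.2) are thus at most $1$, and the third is at most $0.95$.

Arc $111$ has at most $b-1$ breakpoints in $(6/25,7/25)$, so some open subinterval of length $1/(25b)$ contains none. Let $U/25$ be its midpoint. By (4.1), the interpolation error on arc $111$ is at least $1/(392b^2)$. All paths of the first two kinds in (4.2) use this arc. Hence every score in the relaxation is at most
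$$\max\big\{0.95,\ e^{-1/(392b^2)}\big\}\le1-\frac1{400b^2}.$$
Combining the two bounds, we obtain
$$e^{G^*}-e^{\mathrm{LB}}\ge\frac{16}{625}\left(\frac1{400}-\frac1{1024}\right)\frac1{b^2}>\frac1{(200b)^2}.\qquad∎$$

Consider any method that takes its lower bound from (2.5), starts from $B_{sa}=\{\delta,1\}$, and adds at most $\kappa$ breakpoints per pair in each iteration. On this instance, it needs more than $b/\kappa$ iterations whenever $\epsilon\le(200b)^{-2}$. For fixed $\kappa$, an iteration bound that is independent of the instance size must therefore be $\Omega(\epsilon^{-1/2})$, which matches Theorem 3.5(a). A bound that is independent of $\epsilon$ must be $\Omega(n_r)$.

## 5. Conclusion

We showed that the piecewise-linear relaxation of the monitor placement problem closes its gap within a number of iterations bounded in terms of the grid size and the number of monitors alone, when breakpoints are taken from reversed convex programs. With exact subproblem solutions, the method ends at an exact optimum. The same algorithm attains the size-independent order $\epsilon^{-1/2}$, which is optimal for methods that add a bounded number of breakpoints per pair and iteration.

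These results concern the number and size of the integer programs. They do not bound the time needed to solve them, and we have not tested RevAlg computationally. The accuracy-independent bound $T$ also remains far above the lower bound $\Omega(n_r)$. It is open whether a bound polynomial in the grid size is possible for fixed $m$, and whether exponential dependence on $m$ is necessary.
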